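# Exact Almost-Sure Rates for Digital Twin Calibration with Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a policy trained on an adaptively calibrated digital twin can approach optimality in the physical system, with probability one. Zheng, Xie, Ryzhov and Choy (2025) proved almost-sure convergence of their Actor-Simulator under stationarity and mixing of the data. We give a modified algorithm that runs on a single trajectory, needs no stationarity, and accepts an arbitrary policy class. At almost every value of the $d$-dimensional parameter, its optimality gap $R_n$ satisfies $\limsup nR_n/\log\log n=\Lambda$, where $\Lambda$ is the value of a matrix design problem. No procedure has a smaller constant on a set of positive measure. For $1/2<\alpha<1$, the same algorithm has gap $o(n^{-\alpha})$ outside a set of Hausdorff dimension $d-2+2\alpha$, and it has gap $o(n^{-1/2})$ at every parameter. Both statements are best possible. The trace criterion used in recent work on task-driven exploration can miss $\Lambda$ by a factor $(1+\sqrt d)/2$.

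## 1 Introduction

In applications such as cell culture, physical experiments are costly, while simulating a mechanistic model is cheap. One therefore fits the model, trains a controller on it, and lets it suggest further experiments. A laboratory carries out this loop only once, so it matters how good the controller is along the data sequence that actually occurs.

Zheng et al. (2025) formalized the loop as the Actor-Simulator. Their main result, Theorem 4, states that the optimality gap tends to zero almost surely. Their Theorem 5 bounds the gap by $O(\sqrt{\psi(n)})$, given a rate $\psi(n)$ for the likelihood loss. The proofs treat the collected data as stationary, ergodic and mixing, which adaptively chosen experiments need not be. They also use a penalty that depends on the true parameter. The best achievable rate is not identified.

We keep the three steps of that framework: calibration, estimation and penalized optimization. Calibration now steers the accumulated Fisher information toward a target matrix. The penalty on a policy is its largest gap over a confidence ellipsoid. Both are computed from the data and the twin alone.

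Our contributions are the following.

1. We find the optimal constant in a law of the iterated logarithm for the gap, at almost every parameter. One algorithm attains it, and the lower bound covers all adaptive experiments and all rules for recommending policies.
2. We bound the dimension of the set of parameters at which each slower polynomial rate fails. We also prove a rate that holds everywhere, and show that both results are sharp.
3. We assume nothing about the policy class. Optimal policies need not exist, be unique, vary smoothly, or satisfy a margin condition. Resets are not required, and the optimal information matrix may be singular.

Section 2 discusses earlier work. Section 3 gives the model and the algorithm, whose steps are specified in Section 4. Section 5 states the main results, Section 6 gives examples, and Section 7 concludes. Proofs are in the appendices.

## 2 Related Work

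**Model-Based Reinforcement Learning.** Wagenmaker, Simchowitz and Jamieson (2021) and Wagenmaker, Shi and Jamieson (2023) study dynamics that are linear in the parameter. Up to constant or logarithmic factors, the optimal excess cost there is $\min_M\operatorname{Tr}(HM^{-1})/n$, where $H$ is a model-task Hessian and $M$ is an attainable information matrix.

The closest result for nonlinear parameterizations is that of Lee, Ziemann, Pappas and Matni (2024). They prove a high-probability upper bound of the same form, using episodic resets and a smooth policy class whose optimizer varies smoothly. Under their assumptions, a union bound over doubling epochs gives the almost-sure order $\log\log n/n$. It gives neither the optimal constant nor a converse. Wang, Blanchet and Glynn (2026) obtain fast rates under growth and margin conditions.

**Calibration and Experimental Design.** Choy and Xie (2026) extend the Actor-Simulator to episodic diffusion models with discretization bias. Higbee (2026) finds asymptotically Bayes-optimal two-wave designs for locally strongly concave objectives. Requiring the information matrix to dominate a multiple of the task Hessian is a known criterion in application-oriented input design (Hjalmarsson, 2009). We show that this criterion gives the almost-sure limit for all procedures. Our steering rule uses the approachability idea of Blackwell (1956).

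**Pathwise and Pointwise Rates.** Farrell (1964) and Duchi and Haque (2024) prove iterated-logarithm lower bounds for sequential testing and estimation. We borrow from them the accumulation of small error probabilities across scales, and from the latter a Cantor-type encoding of successive tests. Excluding a null set of superefficient parameters goes back to Le Cam (1953). Hanneke and Moran (2026) identify $o(n^{-1/2})$ as a universal rate for expected excess risk in classification. The dimension formula behind our intermediate rates is the singularity spectrum of convex functions (Buczolich and Seuret, 2018). We prove the part of it that we need.

## 3 Overview and Problem Description

### 3.1 Markov Decision Process Formulation

The state and action spaces $\mathcal S,\mathcal A$ are Borel subsets of Euclidean spaces. The measurable reward $r(s,a)\in[0,r^{\max}]$, the discount factor $\gamma\in(0,1)$ and the initial law $\mu_0$ are known. The parameter set $\mathbb B\subset\mathbb R^d$ is compact and convex, with nonempty interior.

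Under $b\in\mathbb B$, transitions have a positive, jointly measurable density $\mu(s'\mid s,a;b)$. The reference kernel may depend on $(s,a)$ but not on $b$, so deterministic state components such as clocks are allowed. We write $\beta$ for the parameter of the physical system.

A *plan* $\sigma$ chooses $a_t$ as a measurable function of $s_0,\dots,s_t$ and of independent uniform variables $\xi_0,\dots,\xi_t$. The policy class $\Pi$ is any nonempty set of plans. Define
$$J(\pi;b)=\mathbb E^\pi_{\mu_0,b}\sum_{t\ge0}\gamma^tr(s_t,a_t),\qquad \Phi(b)=\sup_{\pi\in\Pi}J(\pi;b),\qquad R(\pi,b)=\Phi(b)-J(\pi;b).$$

Let $\mathcal F_n$ be generated by $s_0,\dots,s_n$ and $\xi_0,\dots,\xi_{n-1}$. A *procedure* runs a plan on the physical system and recommends policies $\hat\pi_n\in\Pi$, with each $J(\hat\pi_n;b)$ being $\mathcal F_n$-measurable. Its gap is $R_n=R(\hat\pi_n,\beta)$.

Write $\ell=\log\mu$, and let $\ell_t(b)$ be its value at $(s_t,a_t,s_{t+1})$. All derivatives are taken in the parameter. Put
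$$L_n(b)=\sum_{t<n}\ell_t(b),\qquad \mathcal I(b;s,a)=\mathbb E_b[\nabla\ell\,\nabla\ell^\top\mid s,a],\qquad I_n(b)=\frac1n\sum_{t<n}\mathcal I(b;s_t,a_t),$$
and abbreviate $S_n=\nabla L_n(\beta)$ and $I_n=I_n(\beta)$. For symmetric $W$, with $\langle W,M\rangle=\operatorname{Tr}(WM)$, let
$$\overline V_T(W,b)=\sup_\sigma\sup_s\mathbb E^\sigma_{s,b}\langle W,I_T(b)\rangle,\qquad \underline V_T(W,b)=\sup_\sigma\inf_s\mathbb E^\sigma_{s,b}\langle W,I_T(b)\rangle .$$

**Assumption 1 (Regularity Conditions).**

(a) *Smoothness.* The function $\ell$ is $C^2$ in $b$ near $\mathbb B$. There are a function $F(s,a,s')$ and a nondecreasing $\kappa$, with $\kappa(0+)=0$ and $\kappa(t)\ge t$, such that on $\mathbb B$
$$|\nabla\ell|\le F,\qquad\|\nabla^2\ell\|\le F,\qquad\|\nabla^2\ell(b)-\nabla^2\ell(b')\|\le F\kappa(|b-b'|).$$
Moreover $\sup_{s,a,b}\mathbb E_b[F^p\mid s,a]<\infty$ for every $p$.

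(b) *Identifiability.* There are a known $m$-step *probing plan* $\sigma^\circ$ and $c>0$ such that $\mathbb E^{\sigma^\circ}_{s,b}[L_m(b)-L_m(b')]\ge c|b-b'|^2$ for all $s,b,b'$.

(c) *Communication.* For all $W$ and $b$, $\overline V_T(W,b)-\underline V_T(W,b)\to0$ as $T\to\infty$.

These conditions concern the model and not the data that an algorithm generates. Condition (a) holds for $s'=f(s,a;b)+\text{Gaussian noise}$ when the first three $b$-derivatives of $f$ are bounded. Conditions (a) and (b) are uniform counterparts of the smoothness and curvature conditions of Zheng et al., so they are not formally implied by them. On the other hand, (b) is needed for one plan only.

Condition (c) replaces stationarity and mixing. It holds if, for each $b$, all transition laws dominate a fixed positive multiple of one probability law $\nu_b$. This is the case when the log-likelihood is bounded, a property that Zheng et al. use in their Appendix C.

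To see this, split each transition. A randomized plan can then mark a geometric time $\tau$ at which $s_\tau\sim\nu_b$ independently of the past. From any state, no plan collects more than the optimal $T$-step total from $\nu_b$ plus $O(\mathbb E\tau)$. Waiting until $\tau$ and then acting near-optimally collects that total minus $O(\mathbb E\tau)$. The same argument covers periodic resets.

**Lemma 1.** *Under Assumption 1(a), the following hold.*

(i) *$\mathbb E_b[\nabla\ell\mid s,a]=0$ and $\mathbb E_b[\nabla^2\ell\mid s,a]=-\mathcal I(b;s,a)$. The matrix $\mathcal I$ is bounded and Lipschitz in $b$, uniformly in $(s,a)$.*

(ii) *For every plan and initial state, the laws on $\mathcal F_T$ under $b$ and $b'$ are within $C\sqrt T|b-b'|$ in total variation.*

(iii) *The functions $J(\pi;\cdot)$ have gradients and Hessians bounded by a common constant $B$, and their Hessians are equicontinuous.*

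### 3.2 General Framework for Joint Calibration and Optimization

For $n\ge3$ we use three scales:
$$\varepsilon_n=\sqrt{\frac{\log\log n}{n}},\qquad \varrho_n=\frac{\log n}{\sqrt n},\qquad \zeta_n=\frac{(\log n)^3}{n}.$$
A *schedule* is a nondecreasing sequence of integers $q_k\ge2$ with $q_k^4=O(\min\{\log k,\,1/\kappa(1/k)\})$. Constant sequences qualify. Block $k$ consists of the $mk$ steps that start at time $t_k=mk(k-1)/2$.

> **Algorithm 1.** The input is a schedule $(q_k)$.
>
> **(i) Digital Twin Calibration.** At time $t_k$, carry out test (3). If it passes, run $\sigma^\circ$ a total of $\lceil k/q_k\rceil$ times, and then run the plan $\sigma_k$ of (4) for the remaining $T_k=m(k-\lceil k/q_k\rceil)$ steps. If it fails, run $\sigma^\circ$ a total of $k$ times. Blocks 1 and 2 count as failing.
>
> **(ii) Model Estimation.** After each step, compute $\hat\beta_n\in\arg\max_{b\in\mathbb B}L_n(b)$.
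>
> **(iii) Policy Optimization.** For $n\ge3$, recommend a policy $\hat\pi_n$ that maximizes $J(\pi;\hat\beta_n)-u_n(\pi)$ to within $1/n$, where $u_n$ is defined in (5). Earlier recommendations are arbitrary.

As in Zheng et al., only physical transitions are counted, and computations on the twin are treated as free.

## 4 The Modified Actor-Simulator: Algorithmic Overview

Assumption 1 is in force from now on. An event indexed by $n$ holds *with high probability* (w.h.p.) if it fails with probability at most $C_pn^{-p}$ for every $p$, where $C_p$ does not depend on $\beta$.

### 4.1 Model Estimation

Let $h_n=\hat\beta_n-\beta$, and let $N_n$ count the probing runs completed by time $n$. These runs give the likelihood its curvature, whatever is done between them.

**Lemma 2.** *There is a constant $C$ with the following property. Put $\chi_n=cN_n/n-C(n^{-1/4}+\kappa(1/n))$. For Algorithm 1, and for the procedure that only probes, w.h.p.*
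$$\chi_n|h_n|\le|S_n|/n,\qquad\text{and}\qquad I_n\succeq2\chi_n\mathrm{Id}\ \text{ if }\beta\in\operatorname{int}\mathbb B .$$
*The constants do not depend on the schedule.*

### 4.2 Digital Twin Calibration

By Lemma 1, $\Phi+B|\cdot|^2/2$ is convex. Alexandrov's theorem states that a convex function has a second-order Taylor expansion at almost every point (Evans and Gariepy, 1992, Section 6.4). We call an interior point at which $\Phi$ has such an expansion an *Alexandrov point*.

**Lemma 3.** *Let $\beta$ be an Alexandrov point. Put $g_\pi=\nabla\Phi(\beta)-\nabla J(\pi;\beta)$ and $H_\pi=\nabla^2\Phi(\beta)-\nabla^2J(\pi;\beta)$. Uniformly in $\pi\in\Pi$,*
$$R(\pi,\beta+h)=R(\pi,\beta)+g_\pi^\top h+\tfrac12h^\top H_\pi h+o(|h|^2),\qquad |g_\pi|\le C_\beta\sqrt{R(\pi,\beta)}.\tag{1}$$

Let $\mathcal H(\beta)$ be the set of limits of $H_{\pi_i}$ along sequences with $R(\pi_i,\beta)\to0$. It is nonempty and compact, and by (1) its elements are positive semidefinite. It takes the place of the model-task Hessian. The available information is described by
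$$\mathcal C(b)=\{M=M^\top:\ \langle W,M\rangle\le\overline V_T(W,b)\text{ for all }W\text{ and }T\}.$$
The central quantity of the paper is
$$\Lambda(\beta)=\min\{\lambda\ge0:\ H\preceq\lambda M\text{ for some }H\in\mathcal H(\beta),\ M\in\mathcal C(\beta)\}.\tag{2}$$
For invertible $M$, the smallest feasible $\lambda$ is the largest eigenvalue of $HM^{-1}$.

**Lemma 4.** *For every procedure and every $\beta$, almost surely all cluster points of $(I_n)$ lie in $\mathcal C(\beta)$. At Alexandrov points, the minimum in (2) is finite and attained. The function $\Lambda$ is Lebesgue measurable, and some bounded Borel map $M^*$ on $\mathbb R^d$ gives a minimizing $M$ at almost every point of $\mathbb B$.*

The test at time $n=t_k$ passes if
$$R(\pi,b)\le2R(\pi,b')+\zeta_n\quad\text{for all }\pi\in\Pi\text{ and all }b,b'\in\mathbb B\text{ within }\varrho_n\text{ of }\hat\beta_n.\tag{3}$$
It makes the algorithm fall back on probing where $\Phi$ is too rough for (2) to be a useful guide.

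In a passing block, let $X_k$ be the average of $\mathcal I(\hat\beta_{t_k};s_t,a_t)$ over the last $T_k$ steps. In a failing block, let $X_k=0$. Put $\bar X_k=\binom{k+1}2^{-1}\sum_{j\le k}jX_j$.

The map $M^*$ may be discontinuous, so we use its average $\hat M_k$ over the ball of radius $\varrho_{t_k}$ about $\hat\beta_{t_k}$. The *information deficit* is $W_k=\hat M_k-\bar X_{k-1}$. With $b=\hat\beta_{t_k}$, choose $\sigma_k$ so that
$$\inf_s\mathbb E^{\sigma_k}_{s,b}\langle W_k,I_{T_k}(b)\rangle\ge\underline V_{T_k}(W_k,b)-1/k.\tag{4}$$
Thus the twin plans with the reward $\operatorname{Tr}(\mathcal I(b;s,a)W_k)$. The rule of Zheng et al. maximizes a similar trace, one step ahead and with the estimated covariance in place of $W_k$.

### 4.3 Policy Optimization

With $\hat I_n=I_n(\hat\beta_n)$, define
$$E_n=\{b\in\mathbb B:(b-\hat\beta_n)^\top\hat I_n(b-\hat\beta_n)\le2\varepsilon_n^2\},\qquad u_n(\pi)=\min\Big\{\sup_{b\in E_n}R(\pi,b),\ \zeta_n\Big\}.\tag{5}$$

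All choices in Algorithm 1 can be made measurably. The likelihood is continuous on a compact set. By equicontinuity in $(W,b)$, the plan $\sigma_k$ can be taken from a finite list for each $(k,T_k)$. The policy $\hat\pi_n$ can be taken from a countable subclass whose value functions are uniformly dense among those of $\Pi$. We fix such rules once and for all.

The next bound holds at every parameter. It uses the modulus
$$\omega_\beta(t)=\sup\{R(\pi,\beta)-2R(\pi,b):\ \pi\in\Pi,\ b\in\mathbb B,\ |b-\beta|\le t\}.$$

**Lemma 5.** *For every schedule there is a constant $C$, independent of $\beta$, such that w.h.p. $R_n\le\omega_\beta(C|S_n|/n)+C\zeta_n$.*

## 5 Convergence Analysis

The first theorem sharpens the conclusions of Theorems 4 and 5 of Zheng et al. (2025). It is proved in Appendix B.

**Theorem 1.** *Let Assumption 1 hold. There is a schedule, depending only on the known model and on $\Pi$, for which Algorithm 1 has all of the following properties.*

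(i) *For Lebesgue-almost every $\beta\in\mathbb B$,*
$$\limsup_{n\to\infty}\frac{nR_n}{\log\log n}=\Lambda(\beta)\qquad P_\beta\text{-a.s.}$$

(ii) *For each $\alpha\in(1/2,1)$, we have $R_n=o(n^{-\alpha})$ $P_\beta$-a.s. for all $\beta$ outside a set of Hausdorff dimension at most $d-2+2\alpha$.*

(iii) *For every $\beta\in\mathbb B$, we have $R_n=o(n^{-1/2})$ $P_\beta$-a.s. Moreover, $\sup_\beta\mathbb E_\beta\sup_n(\sqrt nR_n)^p<\infty$ for every $p>0$.*

*Statements (ii) and (iii) hold for every schedule. For the constant schedule $q_k=q$, the limit superior in (i) lies between $\Lambda(\beta)$ and $\frac q{q-1}\Lambda(\beta)$.*

The next theorem, proved in Appendix C, shows that the constant is optimal in every model. A null set has to be excluded, since a procedure may always recommend the best policy for one fixed parameter.

**Theorem 2.** *Fix any procedure and let $\Gamma=\limsup_n nR_n/\log\log n$. For almost every $\beta$, the following holds $P_\beta$-a.s. If $\Gamma<\infty$, then $H\preceq\Gamma M$ for some $H\in\mathcal H(\beta)$ and some cluster point $M$ of $(I_n)$. In particular, $\Gamma\ge\Lambda(\beta)$.*

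The other two parts of Theorem 1 cannot be improved either. The proof is in Appendix D.

**Theorem 3.** *For every $d$ there is a model satisfying Assumption 1 in which every procedure has the following properties.*

(i) *For each $\alpha\in(1/2,1)$, the set of $\beta$ for which $\limsup n^\alpha R_n=\infty$ $P_\beta$-a.s. has Hausdorff dimension at least $d-2+2\alpha$.*

(ii) *For each sequence $\delta_n\to0$, there is a $\beta$ for which $R_n>\delta_n/\sqrt n$ infinitely often, $P_\beta$-a.s.*

## 6 Analytical Examples

### 6.1 Comparison with the Trace Criterion

Let $\mathbb B=[0,1]^d$. The action $(i,x)\in\{1,\dots,d\}\times[0,1]$ leads to the state $(i,x,y)$, where $y\sim N(b_i,1)$. That state pays a constant multiple of $c_i(1+\cos(y-x))$. For $z\in[0,1]^d$, the policy $\pi_z$ draws $i$ uniformly and plays $(i,z_i)$. Assumption 1 holds, with a probing plan that cycles through the indices.

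With a suitable multiple, $J(\pi_z;b)=\text{const}+\sum_ic_i\cos(b_i-z_i)$. Hence $\mathcal H=\{\operatorname{diag}(c_i)\}$. The set $\mathcal C$ consists of the matrices $\operatorname{diag}(w_i)$ with $w$ a probability vector, so $\Lambda=\sum_ic_i$.

Take $c_1=1$ and $c_i=(1+\sqrt d)^{-2}$ for $i>1$. Then $\Lambda=2\sqrt d/(1+\sqrt d)<2$. The trace $\sum_ic_i/w_i$ is minimized by $w_i\propto\sqrt{c_i}$. By Theorem 2, any procedure whose information converges to that design has
$$\Gamma\ge\max_i\frac{c_i}{w_i}=\sqrt d=\frac{1+\sqrt d}2\,\Lambda$$
almost surely at almost every parameter, however it chooses its policies. The trace is the natural criterion for the expected gap, but it can be far from optimal for the almost-sure envelope.

### 6.2 A Model with Dense Policy Switches

Let $\mathbb B=[0,1]^d$, $\mathcal S=\{0,1\}^d$ and $\mathcal A=[0,1]$. The coordinates of the next state are independent Bernoulli variables with means $1/4+ab_i/2$. Assumption 1 holds, with the probing action $a=1$. Define
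$$\phi(x)=\sum_{j\ge1}\ \sum_{0<i<2^j,\ i\text{ odd}}j^{-2}2^{-j}(x-i2^{-j})_+,\qquad \phi^*(a)=\max_{x\in[0,1]}(ax-\phi(x)).$$
The function $\phi$ is convex with slopes in $[0,1]$, and $0\le\phi^*\le1$.

Let $r(s,a)=s^{(1)}+\frac\gamma2(1-\phi^*(a))$, where $s^{(1)}$ is the first coordinate of $s$. Let $\Pi$ consist of the constant actions. Since $\max_{a\in[0,1]}(ax-\phi^*(a))=\phi(x)$,
$$R(a,b)=\frac{\gamma}{2(1-\gamma)}\big(\phi(b_1)+\phi^*(a)-ab_1\big).\tag{6}$$
This is the model of Theorem 3.

## 7 Conclusions

For smooth, identifiable and communicating models, the best almost-sure envelope of the optimality gap is $(\Lambda(\beta)+o(1))\log\log n/n$ at almost every parameter, for any policy class. Slower polynomial rates are confined to sets whose largest possible dimension we have determined.

The guarantees are for the modified algorithm, and we make no claim about the original one-step calibration rule. The schedule that attains $\Lambda$ exactly comes from a diagonal argument, while constant schedules come arbitrarily close. We have not bounded the cost of computing (2)–(5), or the sample size at which the exact constant becomes visible.

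## Appendix A. Proofs of Lemmas 1–5

Write $F_t=F(s_t,a_t,s_{t+1})$. One-step conditional expectations are taken given $\mathcal F_t$ and $\xi_t$.

### A.1 A Supporting Inequality

Let $(Y_t)$ be martingale differences whose conditional moments of each order are bounded by constants. Let $\langle Y\rangle_n$ be the sum of the first $n$ conditional variances.

Given $\delta>0$, choose $x_\delta>0$ such that $e^x\le1+x+\frac{1+\delta}2x^2$ for $x\le x_\delta$. For $0<\theta\le x_\delta N^{-1/4}$, the process
$$\exp\Big(\theta\sum_{t<n}\min\{Y_t,N^{1/4}\}-\tfrac{1+\delta}2\theta^2\langle Y\rangle_n\Big)$$
is a supermartingale. By Markov's inequality, w.h.p. no term with $t<N$ is truncated. Ville's maximal inequality therefore gives
$$P\Big(\exists n\le N:\ \theta\sum_{t<n}Y_t>y+\tfrac{1+\delta}2\theta^2\langle Y\rangle_n\Big)\le e^{-y}+C_pN^{-p}.\tag{7}$$
Taking $\theta=(\log N)^{3/5}/\sqrt N$ and $y=(\log N)^{6/5}$, we obtain
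$$\Big|\sum_{t<N}Y_t\Big|\le C\sqrt N(\log N)^{3/5}\quad\text{w.h.p.}\tag{8}$$

### A.2 Proof of Lemma 1

Under any plan, the likelihood ratio of $b'$ to $b$ over $T$ transitions is $e^{L_T(b')-L_T(b)}$. Also $\mathbb E_b(\sum_{t<T}F_t)^p\le C_pT^p$.

Let $G$ be a function of these transitions and of the variables $\xi_t$, bounded by a polynomial in $\sum_{t<T}F_t$. The fundamental theorem of calculus and Fubini's theorem give
$$\mathbb E_{b'}G-\mathbb E_bG=\int_0^1\mathbb E_{b_u}[G\,\nabla L_T(b_u)]^\top(b'-b)\,du,\qquad b_u=b+u(b'-b).$$
If $G$ depends smoothly on the parameter, with $\nabla G$ bounded in the same way, the integrand gains the term $\nabla G$. For bounded $G$ that does not depend on the parameter, two applications give
$$\nabla\mathbb E_bG=\mathbb E_b[G\nabla L_T],\qquad\nabla^2\mathbb E_bG=\mathbb E_b[G(\nabla L_T\nabla L_T^\top+\nabla^2L_T)].$$
Both are $O(T^2)$. By the same identity and Assumption 1(a), the second has modulus of continuity $CT^3\kappa$.

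Taking $G=r(s_T,a_T)$ and summing against $\gamma^T$ proves (iii). Taking $T=1$ and $G=1$ gives the identities in (i), and taking $G=\nabla\ell\nabla\ell^\top$ gives the Lipschitz bound. By Taylor's formula, each step has Kullback–Leibler divergence at most $C|b-b'|^2$. The chain rule and Pinsker's inequality give (ii). ∎

By (8) and Lemma 1, w.h.p.
$$|S_n|+\|\nabla^2L_n(\beta)+nI_n\|\le C\sqrt n(\log n)^{3/5},\qquad\sum_{t<n}F_t\le Cn.\tag{9}$$

### A.3 Proof of Lemma 2

For $b\ne\beta$, let $e(b)=(b-\beta)/|b-\beta|$ and
$$\psi_t(b)=-\int_0^1(1-u)\,e(b)^\top\nabla^2\ell_t(\beta+u(b-\beta))\,e(b)\,du.$$
Then
$$L_n(b)-L_n(\beta)=(b-\beta)^\top S_n-|b-\beta|^2\sum_{t<n}\psi_t(b).$$
We have $|\psi_t|\le F_t$. The one-step conditional mean of $\psi_t(b)$ is a Kullback–Leibler divergence divided by $|b-\beta|^2$, so it is nonnegative.

Divide time into groups of $m$ steps. Whether a group is a probing run is known at its start. The sum of $\psi_t(b)$ over a group has conditional mean at least $c$ for a probing run, and at least $0$ otherwise. Apply (8) to the complete groups and Markov's inequality to the last one. For each fixed $b$, w.h.p.
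$$\sum_{t<n}\psi_t(b)\ge cN_n-Cn^{3/4}.$$

Choose at most $Cn^{2d}$ points $b_i$ such that the pairs $(b_i,e(b_i))$ form a $1/n$-net of all pairs $(b,e(b))$. Moving to the nearest net point changes $\psi_t$ by at most $2F_t\kappa(1/n)$. A union bound and (9) show that w.h.p. $\sum_{t<n}\psi_t(b)\ge n\chi_n$ for all $b\neq\beta$.

The first claim now follows from $L_n(\hat\beta_n)\ge L_n(\beta)$. For interior $\beta$, letting $b\to\beta$ along each direction gives $-\nabla^2L_n(\beta)\succeq2n\chi_n\mathrm{Id}$. The second claim follows from (9) after enlarging $C$. ∎

For $n$ in block $k\ge3$, Algorithm 1 has $N_n\ge t_k/(mq_k)\ge n/(2mq_k)$. Lemma 2, (9) and the growth condition on the schedule then give, w.h.p.,
$$\chi_n\ge\frac c{4mq_k},\qquad|h_n|\le Cq_k\frac{|S_n|}n\le\frac{\varrho_n}2.\tag{10}$$

### A.4 Proof of Lemma 3

The expansion follows from that of $\Phi$ and from Lemma 1(iii). Since $R\ge0$, it implies
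$$0\le R(\pi,\beta)+g_\pi^\top h+C|h|^2$$
for $h$ in a fixed ball about the origin. The vectors $g_\pi$ are bounded, so we may enlarge $C$ until $h=-g_\pi/(2C)$ lies in this ball for every $\pi$. This choice gives $|g_\pi|^2\le4CR(\pi,\beta)$. ∎

### A.5 Proof of Lemma 4

Fix $T$ and a rational $W$. Given $\mathcal F_{iT}$, the continuation of a procedure is a plan. So the sum of $\langle W,\mathcal I(\beta;s_t,a_t)\rangle$ over the next $T$ steps has conditional mean at most $T\overline V_T(W,\beta)$. The strong law for bounded martingale differences gives $\limsup\langle W,I_n\rangle\le\overline V_T(W,\beta)$ almost surely. Continuity in $W$ proves the first claim.

The sets $\mathcal C(b)$ are uniformly bounded, as one sees by taking $W=M$. Their elements are positive semidefinite, as one sees by taking $W=-vv^\top$. Their graph is closed because $\overline V_T$ is continuous in $b$.

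Apply the first claim and Lemma 2 to the procedure that only probes. This shows that $\mathcal C(\beta)$ contains a positive definite matrix for each interior $\beta$. Hence (2) is finite, and it is attained by compactness.

For $b\in\mathbb B$, let $\mathcal N(b)$ be the set of limits of $\nabla^2J(\pi_i;b)$ along sequences with $R(\pi_i,b)\to0$. By Lemma 1(iii), $\mathcal N$ has a compact graph. At Alexandrov points, $\mathcal H=\nabla^2\Phi-\mathcal N$.

By Lusin's theorem, almost all Alexandrov points lie in a countable union of compact sets on which $\nabla^2\Phi$ is continuous. On each such set the feasible triples $(b,\lambda,M)$ form a closed set. Thus $\Lambda$ is lower semicontinuous there, and the minimizing pairs $(b,M)$ form a Borel set with nonempty compact sections. Such a set has a Borel selection (Kechris, 1995, Theorem 18.18). Put $M^*=0$ elsewhere. ∎

### A.6 Proof of Lemma 5

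Since $0\le u_n\le\zeta_n$, we have $R(\hat\pi_n,\hat\beta_n)\le2\zeta_n$. Take $n$ large. W.h.p., Lemma 2 and (10) apply at all times in $[n/2,n]$.

Suppose a test passed at a time $n'\in[n/2,n]$. Both $\beta$ and $\hat\beta_n$ are within $\varrho_{n'}$ of $\hat\beta_{n'}$. So (3) gives $R_n\le4\zeta_n+\zeta_{n'}\le C\zeta_n$. This suffices because $\omega_\beta\ge0$.

Otherwise, every block that starts in $[n/2,n]$ only probes, so $N_n\ge n/(3m)$. Lemma 2 gives $|h_n|\le C|S_n|/n$. By the definition of $\omega_\beta$, we have $R_n\le\omega_\beta(|h_n|)+4\zeta_n$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Supporting Lemmas

For a closed ball $U$ of symmetric matrices with rational center and radius, let $A_U=\{b:\mathcal N(b)\cap U\ne\emptyset\}$. This set is closed. Call an Alexandrov point $\beta$ *regular* if

- $M^*(\beta)$ is a minimizer in (2),
- $\beta$ is a Lebesgue point of $M^*$, and
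- $\beta$ is a density point of each $A_U$ that contains it.

By Lebesgue's differentiation theorem, almost every point is regular.

Let $\mathfrak S(q,K)$ be the countable class of schedules with $q_k\le q+1$ for all $k$ and $q_k\ge q$ for $k\ge K$.

**Lemma 6.** *For regular $\beta$, $q\ge2$, $K\ge1$ and $\delta>0$,*
$$\lim_{N\to\infty}\ \sup_{\mathfrak S(q,K)}P_\beta\Big(R_n>\big(\tfrac q{q-1}\Lambda(\beta)+\delta\big)\varepsilon_n^2\text{ for some }n\ge N\Big)=0.$$

*Proof.* In this proof, a statement holds *eventually* if the probability that it holds for all $n\ge N$ tends to one, uniformly over $\mathfrak S(q,K)$. A quantity is $o(1)$ if its norm is eventually below each positive constant. Inequalities are meant to hold eventually. Constants may depend on $\beta$, $q$ and $K$.

*Step 1: the estimator.* The schedules are bounded by $q+1$, so Lemma 2, (9) and (10) hold uniformly over them. Hence $I_n\succeq c_1\mathrm{Id}$ for some $c_1>0$, $|h_n|\le C|S_n|/n$, $|h_n|\le\varrho_n/2$, and $\hat I_n=I_n+o(1)$. The estimate is interior, so $\nabla L_n(\hat\beta_n)=0$. Expanding this equation with (9) and Assumption 1(a) gives
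$$S_n/n=(I_n+o(1))h_n.\tag{11}$$

Fix $v\in\mathbb R^d$ and $\eta>0$. Apply (7), with $\eta$ in place of $\delta$, to $Y_t=v^\top\nabla\ell_t(\beta)$. Take $N=\lceil(1+\eta)^i\rceil$, $\theta=\varepsilon_N$ and $y=(1+\eta)\log\log N$. The failure probabilities are summable in $i$. For the smallest such $N\ge n$, we get
$$v^\top S_n\le(1+\eta)N\varepsilon_N\big(1+\tfrac12v^\top I_nv\big),\qquad N\varepsilon_N\le(1+\eta)n\varepsilon_n.$$
Since $\eta$ is arbitrary,
$$\frac{v^\top S_n}{n\varepsilon_n}-\tfrac12v^\top I_nv\le1+o(1).$$

Taking $v$ to be the signed coordinate vectors shows that $S_n/(n\varepsilon_n)$ and $h_n/\varepsilon_n$ are bounded. A finite net then makes the last inequality uniform over bounded sets of $v$. Substituting $v=h_n/\varepsilon_n$ and using (11) gives
$$h_n^\top\hat I_nh_n\le(2+o(1))\varepsilon_n^2.\tag{12}$$

*Step 2: the test.* By (1), for $|h|\le2\varrho_n$,
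$$|R(\pi,\beta+h)-R(\pi,\beta)|\le\tfrac13R(\pi,\beta)+C\varrho_n^2.$$
So $R(\pi,b)\le2R(\pi,b')+3C\varrho_n^2$ for the points in (3). Since $\varrho_n^2=o(\zeta_n)$, the test eventually passes.

*Step 3: the information.* Write $M^*=M^*(\beta)$. The ball that defines $\hat M_k$ lies in the ball of twice the radius about $\beta$. As $\beta$ is a Lebesgue point, $\hat M_k=M^*+o(1)$.

The matrices $W_k$ are bounded, $T_k\ge m\lfloor k/2\rfloor$, and $\sqrt{T_k}|h_{t_k}|=o(1)$. The convergence in Assumption 1(c) is uniform over bounded $W$, because $\overline V_T$ and $\underline V_T$ are uniformly Lipschitz in $W$. Use (4) with Lemma 1(i)–(ii), then Assumption 1(c), then $M^*\in\mathcal C(\beta)$:
$$\mathbb E_\beta[\langle W_k,X_k\rangle\mid\mathcal F_{t_k}]\ge\underline V_{T_k}(W_k,\beta)-o(1)\ge\overline V_{T_k}(W_k,\beta)-o(1)\ge\langle W_k,M^*\rangle-o(1).$$
By Azuma's inequality, $\sum_{3\le j\le k}j\langle W_j,M^*-X_j\rangle\le o(k^2)$.

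Put $D_k=M^*-\bar X_k$. Then $D_{k-1}=W_k+o(1)$ and $D_k=\frac{k-1}{k+1}D_{k-1}+\frac2{k+1}(M^*-X_k)$. In the Frobenius norm,
$$\tbinom{k+1}2\|D_k\|^2\le\tbinom k2\|D_{k-1}\|^2+2k\langle D_{k-1},M^*-X_k\rangle+C.$$
Summing over $k$ gives $D_k=o(1)$.

Each $X_j$ is positive semidefinite, and $T_j\ge mj(1-1/q)-m$ for $j\ge K$. For $n$ in block $k$, it follows that
$$nI_n\succeq\sum_{j<k}T_jX_j-o(k^2)\mathrm{Id}\succeq(1-1/q)\,t_k\bar X_{k-1}-o(k^2)\mathrm{Id}.$$
Therefore
$$\hat I_n\succeq(1-1/q)M^*-o(1)\mathrm{Id}.\tag{13}$$

*Step 4: a comparison policy.* Put $\lambda=\frac q{q-1}\Lambda(\beta)$, and choose $H^*\in\mathcal H(\beta)$ with $H^*\preceq\Lambda(\beta)M^*$. Fix $\eta>0$ and a rational ball $U$ of diameter at most $\eta$ that contains $\nabla^2\Phi(\beta)-H^*$.

The point $\beta$ is a density point of $A_U$, and $|h_n|\le C\varepsilon_n$. So there are $b_n\in A_U$ with $|b_n-\hat\beta_n|=o(\varepsilon_n)$. Choose $\pi_n$ such that $R(\pi_n,b_n)\le1/n$ and $\nabla^2J(\pi_n;b_n)$ is within $1/n$ of $U$. By equicontinuity, (13) and the lower bound on $I_n$,
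$$H_{\pi_n}\preceq H^*+(\eta+o(1))\mathrm{Id}\preceq(\lambda+C\eta+o(1))\hat I_n.$$

Subtract (1) at $b_n$ from (1) at $b_n+\varepsilon_nz$, and note that $1/n=o(\varepsilon_n^2)$. For some vector $p_n$, uniformly over bounded $z$,
$$\varepsilon_n^{-2}R(\pi_n,b_n+\varepsilon_nz)=p_n^\top z+\tfrac12z^\top H_{\pi_n}z+o(1).$$
The left side is nonnegative. Taking $z$ of length $t$ opposite to $p_n$ gives $|p_n|\le Ct+o(1)/t$ for each fixed $t>0$. Hence $p_n=o(1)$. By the definition of $E_n$,
$$R(\pi_n,\hat\beta_n)+u_n(\pi_n)\le(\lambda+C\eta+o(1))\varepsilon_n^2.$$

*Step 5: the recommended policy.* The policy $\hat\pi_n$ minimizes $R(\cdot,\hat\beta_n)+u_n$ to within $1/n$. Since $\eta$ is arbitrary, $u_n(\hat\pi_n)\le(\lambda+o(1))\varepsilon_n^2<\zeta_n$. The cap in (5) is thus inactive, and $R(\hat\pi_n,\cdot)\le(\lambda+o(1))\varepsilon_n^2$ throughout $E_n$.

By (12), $E_n$ contains a point within $o(\varepsilon_n)$ of $\beta$. Applying (1) at that point gives
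$$R_n\le(\lambda+o(1))\varepsilon_n^2+o(\varepsilon_n)\sqrt{R_n}.$$
Hence $R_n\le(\lambda+o(1))\varepsilon_n^2$. ∎

**Lemma 7.** *For $\alpha\in(1/2,1)$, we have $\omega_\beta(t)=O(t^{2\alpha})$ as $t\to0$, for all $\beta$ outside a set of Hausdorff dimension at most $D=d-2+2\alpha$.*

*Proof.* The boundary of $\mathbb B$ has dimension $d-1<D$ and may be discarded. In the interior, the distributional Laplacian of the convex function $\Psi=\Phi+B|\cdot|^2/2$ is a locally finite nonnegative measure $\mathfrak m$. For any such measure, the points $\beta$ at which $\limsup_{t\to0}t^{-D}\mathfrak m(\mathrm{Ball}(\beta,t))=\infty$ have zero $D$-dimensional Hausdorff measure (Mattila, 1995, Theorem 6.9).

Take any other interior $\beta$. Let $f\ge0$ be $\Psi$ minus a supporting affine function at $\beta$. By the divergence theorem and mollification, the mean of $f$ over the sphere of radius $t$ about $\beta$ is
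$$c_d\int_0^t\rho^{1-d}\,\mathfrak m(\mathrm{Ball}(\beta,\rho))\,d\rho=O(t^{2\alpha}).$$

Let $|b-\beta|\le t$. By convexity, $f(b)$ is at most the mean of $f$ over $\mathrm{Ball}(b,t)$. This is at most $2^d$ times its mean over $\mathrm{Ball}(\beta,2t)$, so $f(b)=O(t^{2\alpha})$. Finally, $R\ge0$ and Lemma 1(iii) give
$$R(\pi,\beta)-2R(\pi,b)\le R(\pi,\beta)-2R(\pi,b)+R(\pi,2b-\beta)\le f(2b-\beta)+Ct^2=O(t^{2\alpha}).\qquad∎$$

**Lemma 8.** *Put $w_j=2^j\omega_\beta(2^{-j})$. For $p>d$, we have $\sum_{j\in\mathbb Z}w_j^p\le C_p$, uniformly in $\beta\in\mathbb B$.*

*Proof.* The functions $R(\pi,\cdot)$ are uniformly bounded and $2B$-Lipschitz. So $0\le w_j\le\min\{2B,C2^j\}$, which handles $j<0$.

Fix $w\in(0,2B)$. For each $j\ge0$ with $w_j>w$, choose $\pi_j$ and $b_j$ with
$$|b_j-\beta|\le2^{-j},\qquad R(\pi_j,\beta)>2R(\pi_j,b_j)+w2^{-j}.$$
The Lipschitz bound then gives $R(\pi_j,\beta)\le4B2^{-j}$.

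Let $G_j=\nabla J(\pi_j;\beta)$. For two such indices $i>j$,
$$R(\pi_j,b_j)\ge J(\pi_i;b_j)-J(\pi_j;b_j)\ge R(\pi_j,\beta)-R(\pi_i,\beta)-|G_i-G_j|2^{-j}-B4^{-j}.$$
It follows that $|G_i-G_j|>w-4B2^{j-i}-B2^{-j}$. This is at least $w/2$ when both $j$ and $i-j$ are at least $l=\lceil\log_2(10B/w)\rceil$.

A ball of radius $B$ contains at most $(1+4B/w)^d$ points that are $w/2$ apart. Sorting the indices by their residues modulo $l$, we find
$$\#\{j\ge0:w_j>w\}\le l+l(1+4B/w)^d.$$
Integrating against $pw^{p-1}\,dw$ over $(0,2B)$ completes the proof. ∎

### B.2 Proof of the Main Result

*Part (i).* The lower bound is Theorem 2, whose proof does not use Theorem 1. For a constant schedule, the upper bound is Lemma 6.

To remove the factor $q/(q-1)$, put $K_2=1$ and proceed by induction on $q$. By Lemma 6 and dominated convergence, we can choose $K_{q+1}>K_q$ such that
$$\int_{\mathbb B}\sup_{\mathfrak S(q,K_q)}P_\beta\Big(R_n>\big(\tfrac q{q-1}\Lambda(\beta)+\tfrac1q\big)\varepsilon_n^2\text{ for some }n\ge t_{K_{q+1}}\Big)d\beta\le2^{-q}.$$
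We also require $(q+1)^4\le\min\{\log K_{q+1},1/\kappa(1/K_{q+1})\}$. Setting $q_k=q$ for $K_q\le k<K_{q+1}$ then defines a schedule.

Before block $K_{q+2}$, this schedule agrees with $(\min\{q_k,q+1\})_k$, which belongs to $\mathfrak S(q,K_q)$. So the event that the displayed violation occurs for some $t_{K_{q+1}}\le n<t_{K_{q+2}}$ has mass at most $2^{-q}$ under $P_\beta\,d\beta$. The Borel–Cantelli lemma and Fubini's theorem give the upper bound $\Lambda(\beta)$.

*Part (ii).* Take $\alpha'\in(\alpha,1)$. Suppose $\omega_\beta(t)=O(t^{2\alpha'})$. By Lemma 5, (9) and the Borel–Cantelli lemma, almost surely
$$R_n=O(\varrho_n^{2\alpha'}+\zeta_n)=o(n^{-\alpha}).$$
By Lemma 7, the exceptional set has dimension at most $d-2+2\alpha'$. Let $\alpha'\downarrow\alpha$.

*Part (iii).* It is enough to treat $p>d$. With $C$ as in Lemma 5, let $Z_k=2^k\max_{4^k\le n<4^{k+1}}C|S_n|/n$. By the inequalities of Doob and Burkholder, every moment of $Z_k$ is bounded uniformly in $k$ and $\beta$.

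Let $l_k$ be the least integer $l\ge0$ with $Z_k\le2^l$. Then $2^k\omega_\beta(2^{-k}Z_k)\le2^{l_k}w_{k-l_k}$, and $P_\beta(l_k=l)\le C_p2^{-(p+1)l}$. Lemmas 5 and 8, together with the boundedness of $R_n$, give
$$\sum_{k\ge0}\mathbb E_\beta\max_{4^k\le n<4^{k+1}}(\sqrt nR_n)^p\le C_p+C_p\sum_{l\ge0}2^{-l}\sum_{k\ge0}w_{k-l}^p\le C_p'.$$
Both assertions follow. ∎

## Appendix C. Proof of Theorem 2

The idea is as follows. If the gap were too small, a slight shift of the parameter would place the first violation of a threshold at any prescribed late checkpoint. First violations are disjoint events, and there is not enough probability for all of them.

Let $n_k=k^k$. For $\lambda>0$ and $K\ge2$, define
$$\tau(b)=\min\{j\ge K:\ R(\hat\pi_{n_j},b)>\lambda\varepsilon_{n_j}^2\}.$$
For rational $\lambda>0$ and $\vartheta\in(0,1)$, and a finite set $Z\subset\mathbb Q^d$, let $G=G(\lambda,\vartheta,Z,K)$ be the set of pairs of a parameter $\beta$ and a sample path with the following property. For every $k\ge K$, some $v\in Z$ satisfies
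$$\beta+\varepsilon_{n_k}v\in\mathbb B,\qquad\tau(\beta+\varepsilon_{n_k}v)=k,\qquad\tfrac12v^\top I_{n_k}(\beta)v<\vartheta.\tag{14}$$
There are countably many such sets. They are jointly measurable, because $R(\hat\pi_n,\cdot)$ and $I_n(\cdot)$ are continuous.

*Step 1: each $G$ is null for $P_\beta\,d\beta$.* Fix an interior $\beta$ and $v\in Z$. Chebyshev's inequality gives $\varepsilon_nv^\top S_n=O_P(\sqrt{\log\log n})$. By Taylor's formula and (9),
$$L_n(\beta+\varepsilon_nv)-L_n(\beta)=-\big(\tfrac12v^\top I_nv+o_P(1)\big)\log\log n.$$

Choose $\vartheta'\in(\vartheta,1)$. On the event (14), apart from a set whose $P_\beta$-probability tends to zero, the likelihood ratio of $\beta+\varepsilon_{n_k}v$ to $\beta$ at time $n_k$ is at least $(\log n_k)^{-\vartheta'}$.

The event $\{\tau(b)=k\}$ belongs to $\mathcal F_{n_k}$. Change measure, integrate over $\beta$ using dominated convergence, and substitute $b=\beta+\varepsilon_{n_k}v$. The mass of $G$ is then at most
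$$o(1)+|Z|(\log n_k)^{\vartheta'}p_k,\qquad p_k=\int_{\mathbb B}P_b(\tau(b)=k)\,db.$$
We have $\sum_kp_k\le\operatorname{vol}(\mathbb B)$, whereas $\sum_k(k\log k)^{-\vartheta'}=\infty$. Thus $\liminf_k(\log n_k)^{\vartheta'}p_k=0$, and $G$ is null.

*Step 2: every violation lies in some $G$.* Fix an Alexandrov point $\beta$ and a path with $\Gamma<\infty$. Let $\mathcal P$ be the product of $\mathcal H(\beta)$ and the cluster set of $(I_n)$. It is compact. Suppose that $H\not\preceq\Gamma M$ for every $(H,M)\in\mathcal P$.

For each pair, take a vector with $v^\top Hv>\Gamma v^\top Mv$. After rescaling and perturbing it, we may assume that $v$ is rational and
$$\tfrac12v^\top Hv>\Gamma,\qquad\tfrac12v^\top Mv<1.$$
These conditions are open in $(H,M)$. By compactness, there are a finite set $Z=-Z\subset\mathbb Q^d$, rationals $\lambda>\Gamma$ and $\vartheta\in(0,1)$, and $\delta>0$, such that every pair in a neighborhood of $\mathcal P$ admits $v\in Z$ with
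$$\tfrac12v^\top Hv>\lambda+\delta,\qquad\tfrac12v^\top Mv<\vartheta.$$

Since $R_n\to0$, the pair $(H_{\hat\pi_n},I_n)$ lies in this neighborhood for all large $n$. At $n=n_k$, take the corresponding $v$, with its sign chosen so that $g_{\hat\pi_n}^\top v\ge0$. For large $k$, (1) gives
$$R(\hat\pi_{n_k},\beta+\varepsilon_{n_k}v)>\lambda\varepsilon_{n_k}^2.$$

At the earlier checkpoints $K\le j<k$, (1) gives
$$R(\hat\pi_{n_j},\beta+\varepsilon_{n_k}v)\le R_{n_j}+C\sqrt{R_{n_j}}\,\varepsilon_{n_k}+C\varepsilon_{n_k}^2.$$
Now $\Gamma<\lambda$, and $\sup_{k>j}\varepsilon_{n_k}/\varepsilon_{n_j}\to0$ as $j\to\infty$. So the right side is at most $\lambda\varepsilon_{n_j}^2$ once $K$ is large. Hence (14) holds for all $k\ge K$.

The two steps and Fubini's theorem prove the first assertion. By Lemma 4 the cluster point $M$ lies in $\mathcal C(\beta)$, so $\Gamma\ge\Lambda(\beta)$. ∎

## Appendix D. Proof of Theorem 3

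We use the model of Section 6.2 and write $\hat a_n$ for the recommended action.

### D.1 Supporting Lemma

Given integers $1\le j_1<l_1<j_2<l_2<\cdots$, define a prior $\nu$ as follows. The coordinates $\beta_2,\dots,\beta_d$ are uniform and independent of everything else. The binary digits $e_i$ of $\beta_1$ are independent and fair, except that
$$e_i=1-e_{j_k}\quad(j_k<i<l_k),\qquad e_{l_k}=e_{j_k}.$$
Put $n_k=\lfloor4^{l_k}/k^2\rfloor$. This sequence is increasing.

**Lemma 9.** *There is $c'>0$, depending only on $\gamma$, such that for every procedure and $\nu$-almost every $\beta$, we have $R_{n_k}\ge c'j_k^{-2}2^{-j_k-l_k}$ for infinitely many $k$, $P_\beta$-a.s.*

*Proof.* Let $x_k$ have the binary expansion $0.e_1\dots e_{j_k-1}1$. Then $2^{-l_k}\le|\beta_1-x_k|\le2^{1-l_k}$, and $\beta_1>x_k$ exactly when $e_{j_k}=1$.

The subdifferential of $\phi$ at $x_k$ is an interval of length $j_k^{-2}2^{-j_k}$. Let $y_k$ be its midpoint, and let $G_k$ be the event that $\mathbf 1\{\hat a_{n_k}>y_k\}=e_{j_k}$. Outside $G_k$, with $a=\hat a_{n_k}$,
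$$\phi(\beta_1)+\phi^*(a)-a\beta_1\ge\phi(\beta_1)-\phi(x_k)-a(\beta_1-x_k)\ge\tfrac12j_k^{-2}2^{-j_k-l_k}.$$
By (6) and Fubini's theorem, it suffices to show that $G_k$ fails infinitely often, almost surely under the joint law of the parameter and the data.

Fix $K$, and let $p_k$ be the probability of $G_K\cap\dots\cap G_k$. Replace $\beta_1$ by $x_k$ in generating the first $n_k$ transitions. By Lemma 1(ii), this changes the joint law by at most $C/k$ in total variation.

After the replacement, the digit $e_{j_k}$ is fair and independent of the data and the earlier digits. These determine $\hat a_{n_k}$, $y_k$ and the events $G_K,\dots,G_{k-1}$. Hence $p_k\le p_{k-1}/2+C'/k$, and so $p_k\to0$. ∎

### D.2 Proof of the Main Result

*Part (i).* Fix $\theta\in(0,2\alpha-1)$. Take $j_1$ large, $l_k=\lfloor j_k/\theta\rfloor$ and $j_{k+1}=kl_k+1$. The bound in Lemma 9 equals $n_k^{-(1+\theta)/2+o(1)}$. So $\limsup n^\alpha R_n=\infty$ almost surely, for $\nu$-almost every $\beta$.

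Among the first $i$ digits of $\beta_1$, at least $(\theta-o(1))i$ are independent and fair. Therefore every ball of radius $t$ has $\nu$-mass at most $t^{d-1+\theta-o(1)}$ as $t\to0$. By the mass distribution principle, every set of full $\nu$-measure has dimension at least $d-1+\theta$. Let $\theta\uparrow2\alpha-1$.

*Part (ii).* Since $\sqrt{n_k}\ge2^{l_k}/(2k)$, Lemma 9 gives
$$\sqrt{n_k}\,R_{n_k}\ge\frac{c'j_k^{-2}2^{-j_k}}{2k}$$
infinitely often. The right side does not involve $l_k$. Choose each $l_k$ so large that $\delta_{n_k}$ is smaller than it, and put $j_{k+1}=l_k+1$. Then $\nu$-almost every $\beta$ has the required property. ∎
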